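\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}

\begin{document}

\title{Rigid formations under inconsistent measurements: a counterexample and a short stability proof for a corrected estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Garcia de Marina, Cao and Jayawardhana asserts that local estimators remove constant and sinusoidal measurement inconsistencies from a rigid formation whenever a certain matrix $Z$ is Hurwitz. We show that the theorem is false as stated once a sinusoid is present. For any given frequencies there is a planar four-agent formation whose matrix $Z$ is Hurwitz and for which local exponential convergence fails for all values of the design parameters. We then prove two corrected versions. First, if an arbitrarily small phase lead is added to the estimators, the full conclusion holds for large gains under the original hypothesis, and one Lyapunov function proves it in a few lines. For constant inconsistencies the estimators are unchanged. Second, the conclusion holds for the original estimators under an additional eigenvalue condition, which is necessary apart from a borderline case.
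\end{abstract}

\begin{IEEEkeywords}
Formation Control, Distributed Estimation, Internal Model Principle
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{group} of mobile robots can hold a prescribed shape by regulating a few of the distances between its members. Graph rigidity tells which distances suffice \cite{AnYuFiHe08}, and gradient control regulates them with local information \cite{KrBrFr08}. The scheme is sensitive to disagreement, however. When two neighbors read the distance between them differently, the formation typically deforms and keeps moving \cite{Mou16}.

Garcia de Marina, Cao and Jayawardhana \cite{MCJ15} proposed to let one agent on each edge estimate the disagreement, modeled as a bias plus $p$ sinusoids of known frequencies. Their main result \cite[Theorem 5.1]{MCJ15}, restated below as Claim \ref{cl: original}, asserts local exponential convergence provided that a matrix $Z$ is Hurwitz. This matrix depends only on the desired shape and on the choice of the estimating agents. The constant case $p=0$ was recently reproved and extended to other formation controllers in \cite{Ma26}, where it is also observed that slow estimators can destabilize thin shapes. Time-varying inconsistencies are not treated there. Up to a positive factor, $Z$ also governs directed formation control, for which we refer to \cite{ThZeDeSc26}.

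In this paper we look for a simpler proof of Claim \ref{cl: original}, and find that the claim cannot be proved at its stated strength because it is false for every $p\geq 1$. We establish three results.
\begin{enumerate}
\item If a phase lead of any size $\tau>0$ is added to the estimators, the whole conclusion of the claim holds under its own hypothesis (Theorem \ref{thm: main}). The gain threshold is explicit and independent of the frequencies, and the smallness condition in the claim can be dropped. For $p=0$ the added term vanishes.
\item Without the added term, the claim fails for a four-agent formation built by the selection rule of \cite{MCJ15} itself, whatever the gains, as soon as the formation is large relative to the frequencies (Theorem \ref{thm: counter}).
\item Without the added term, the claim is restored by requiring that the eigenvalues of a transfer matrix have positive real parts at the relevant frequencies (Theorem \ref{thm: freq}). One eigenvalue with negative real part makes it fail (Proposition \ref{pro: sharp}).
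\end{enumerate}

Several ingredients come from earlier work. The error coordinates and two of the three terms of our Lyapunov function are those of \cite{MCJ15}. The added term plays the role of the multiplier in Popov's criterion \cite[Section 7.1]{Kh02}, and advancing the phase of an internal model is a known device in the cancellation of periodic disturbances \cite{MeBo95}. Half-plane conditions at the exosystem frequencies are familiar from low-gain regulation \cite{HaPo00,ReWe03}; here we show that high gain does not remove the need for them. The passage from the linearization to the moving formation is standard, and our argument for it parallels \cite[Lemma II.6 and Theorem II.7]{ThZeDeSc26}. Beyond textbook facts on Lyapunov stability and complex analysis, the paper is self-contained.

Sections II and III set up the formation and the closed-loop system. Section IV contains the short stability proof. The counterexample is given in Section V, and Section VI determines when the original estimators do work.

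\section{Rigid formations}
Let $n$ agents have positions $x_i\in\R^m$, $m=2$ or $3$, and write $x=\col(x_i)$. Their neighbor relations form a graph with edge set $\mathcal E$. Each edge $k$ is written as an ordered pair $(i,j)$, whose first entry is the \emph{estimating agent} of the edge. Given the prescribed length $d_k>0$, put
\begin{equation*}
z_k=x_i-x_j,\qquad e_k=\|z_k\|^2-d_k^2,\qquad e=\col(e_k).
\end{equation*}
Define two $|\mathcal E|\times mn$ matrices $S_1(x)$ and $S_2(x)$ as follows. Row $k$ of $S_1$ has $z_k^T$ in the columns of agent $i$, row $k$ of $S_2$ has $-z_k^T$ in the columns of agent $j$, and all other entries are zero. The \emph{rigidity matrix} is $R=S_1+S_2$, so that $\dot e=2R\dot x$.\footnote{In \cite{MCJ15}, $R$ is introduced as $\partial e/\partial x$. The control law and the error equations there require $R=\frac12\,\partial e/\partial x$, which is the normalization we use.} Its kernel contains the common translations of the agents. A planar formation is infinitesimally minimally rigid if $\operatorname{rank}R=|\mathcal E|=2n-3$.

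We fix a desired configuration $x^*$, at which $e=0$, and set
\begin{equation*}
A(x)\dfb 2R(x)S_2(x)^T,\qquad N(x)\dfb 2R(x)S_1(x)^T.
\end{equation*}
From now on, a matrix written without its argument is evaluated at $x^*$. The matrix of \cite{MCJ15} is
\begin{equation*}
Z\dfb -RR^T+RS_1^T=-\tfrac12 A .
\end{equation*}

\section{Estimator-based gradient control}
\subsection{The inconsistencies}
Let $0<\omega_1<\dots<\omega_p$, $\Omega=\operatorname{diag}\{\omega_j\}$, and
\begin{equation*}
\Lambda=\begin{bmatrix}0&0&0\\0&0&-\Omega\\0&\Omega&0\end{bmatrix},\qquad
b=\begin{bmatrix}b_1\\ b_2\end{bmatrix},
\end{equation*}
with $b_1\in\R$ and $b_2\in\R^{2p}$. The vector $b$ is called $B_k$ in \cite{MCJ15}. As there, we assume throughout that $(b^T,\Lambda)$ is observable. This means that $b_1\neq0$ and $c_j\dfb b_{2,j}^2+b_{2,p+j}^2>0$ for all $j$. With $M=I_{|\mathcal E|}\otimes\Lambda$ and $B=I_{|\mathcal E|}\otimes b$, the vector $\mu$ of inconsistencies is generated by
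\begin{equation}
\dot w=Mw,\qquad \mu=B^Tw, \label{eq: w}
\end{equation}
where $w(0)$ is unknown. Since $\Lambda$ is skew-symmetric,
\begin{equation}
M^T=-M,\qquad B^TMB=0,\qquad B^TB=\|b\|^2I. \label{eq: skew}
\end{equation}

\subsection{The estimators}
The estimating agent of edge $k$ measures $e_k+\mu_k$ and subtracts its estimate $\hat\mu_k$. We collect the resulting residuals in $\alpha=e+\mu-\hat\mu$ and consider
\begin{align}
\dot x&=-R(x)^Te-S_1(x)^T(\mu-\hat\mu), \label{eq: x}\\
\dot\xi&=M\xi+\kappa(I-\tau M)B\alpha,\qquad \hat\mu=B^T\xi, \label{eq: xi}
\end{align}
with $\kappa>0$ and $\tau\geq0$. \emph{The system of \cite{MCJ15} is the case $\tau=0$.} Taking $\tau>0$ only replaces the constant input vector $b$ of each estimator by $b-\tau\Lambda b$. No further state, measurement or communication is needed. If $p=0$, then $M=0$ and $\tau$ has no effect. We abbreviate $K\dfb\kappa\|b\|^2$.

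\subsection{The closed-loop system}
Let $\theta=w-\xi$, so that $\alpha=e+B^T\theta$. Then
\begin{equation}
\begin{aligned}
\dot e&=-A(x)e-N(x)\alpha,\\
\dot\theta&=M\theta-\kappa(I-\tau M)B\alpha .
\end{aligned} \label{eq: err}
\end{equation}
We write (\ref{eq: err}) as $\dot y=L(x)y$ with $y=\col(e,\theta)$. In particular, $\Q\dfb\{(w,x,\xi)\,|\,e=0,\ \xi=w\}$ is invariant.

\begin{definition}
The set $\Q$ is \emph{locally exponentially attractive} (at $x^*$) if there are $\epsilon,C,\eta>0$ such that, for any $w(0)$, every solution with $\|x(0)-x^*\|+\|\theta(0)\|<\epsilon$ exists for all $t\geq0$ and satisfies
\begin{equation}
\|y(t)\|\leq C\exp(-\eta t)\|y(0)\|. \label{eq: decay}
\end{equation}
\end{definition}

By Euclidean invariance, the same constants serve around every configuration congruent to $x^*$. The estimate (\ref{eq: decay}) keeps $\|z_k\|^2=d_k^2+e_k$ bounded, so (\ref{eq: x}) gives $\|\dot x\|\leq c\|y\|$ for a constant $c$. Thus (\ref{eq: decay}) implies that the shape error $e$, the estimation error $\mu-\hat\mu$ and the velocity $\dot x$ all vanish exponentially. These are the three consequences listed in \cite{MCJ15}, whose main theorem therefore reads as follows.

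\begin{claim}[{\cite[Theorem 5.1]{MCJ15}}]\label{cl: original}
Let $\tau=0$ and let $Z$ be Hurwitz. Then there are $\kappa^*,b^*>0$ such that $\Q$ is locally exponentially attractive whenever $K>\kappa^*$ and $\|b_2\|<b^*$.
\end{claim}

The question is decided by the constant matrix $L=L(x^*)$.

\begin{lemma}\label{lem: lin}
Let $Z$ be Hurwitz and $\tau\geq0$. Then $\Q$ is locally exponentially attractive if and only if $L$ is Hurwitz.
\end{lemma}
\begin{IEEEproof}
Suppose that $L$ is Hurwitz, and take $P_0>0$ with $L^TP_0+P_0L=-2I$. On a small ball around $x^*$ we have $L(x)^TP_0+P_0L(x)\leq-I$ and $\|\dot x\|\leq c\|y\|$. While $x$ stays in this ball, the function $y^TP_0y$ yields (\ref{eq: decay}), and hence
\begin{equation}
\|x(t)-x(0)\|\leq cC\|y(0)\|/\eta. \label{eq: travel}
\end{equation}
For small $\epsilon$, (\ref{eq: travel}) prevents $x$ from reaching the boundary of the ball, so (\ref{eq: decay}) holds for all $t\geq0$.

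Conversely, assume (\ref{eq: decay}), which again implies (\ref{eq: travel}). Since $Z=-RS_2^T$ is nonsingular, $R$ has full row rank, and $x\mapsto e$ is a submersion at $x^*$. For any $y_0$ and small $h>0$ we can thus start with $y(0)=hy_0$ and $x(0)=x^*+O(h)$. By (\ref{eq: travel}), $x(t)=x^*+O(h)$ uniformly in $t$. Hence $y(t)/h\to\exp(Lt)y_0$ as $h\to0$, and (\ref{eq: decay}) gives $\|\exp(Lt)\|\leq C\exp(-\eta t)$.
\end{IEEEproof}

\section{Stability analysis}
We first show that the conclusion of Claim \ref{cl: original} holds for every $\tau>0$, with no bound on $b_2$.

\begin{theorem}\label{thm: main}
Let $Z$ be Hurwitz and $\tau>0$. Let $P>0$ solve $A^TP+PA=I$, and put
\begin{equation*}
W=\tau^{-1}I-A-2N^TP,\qquad \kappa^*=\|N\|+\tfrac12\|W\|^2 .
\end{equation*}
If $K>\kappa^*$, then $\Q$ is locally exponentially attractive for (\ref{eq: w}), (\ref{eq: x}), (\ref{eq: xi}). In particular, $e$, $\mu-\hat\mu$ and $\dot x$ converge locally exponentially to zero. If $p=0$, this proves Claim \ref{cl: original} as stated.
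\end{theorem}
\begin{IEEEproof}
By Lemma \ref{lem: lin} it suffices to consider $\dot y=Ly$. From (\ref{eq: skew}), (\ref{eq: err}) and $B^T\theta=\alpha-e$ we get
\begin{align*}
\alpha^T\dot\alpha&=\alpha^T\dot e-K\|\alpha\|^2+\alpha^TB^TM\theta,\\
\frac{\theta^T\dot\theta}{\kappa\tau}&=-\frac1\tau\,\alpha^T(\alpha-e)-\alpha^TB^TM\theta .
\end{align*}
The last terms cancel when the two lines are added. Hence the positive definite function
\begin{equation*}
V=e^TPe+\frac12\|\alpha\|^2+\frac{1}{2\kappa\tau}\|\theta\|^2
\end{equation*}
satisfies
\begin{align*}
\dot V&=-\|e\|^2+\alpha^TWe-\alpha^TN\alpha-(K+\tau^{-1})\|\alpha\|^2\\
&\leq-\tfrac12\|e\|^2-(K-\kappa^*)\|\alpha\|^2 .
\end{align*}
On a solution with $\dot V\equiv0$ we have $e\equiv0$ and $\alpha\equiv0$. Then $\dot\theta=M\theta$ and $B^T\theta\equiv0$, so $\theta\equiv0$ by observability. By LaSalle's invariance principle, $L$ is Hurwitz.
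\end{IEEEproof}

\begin{remark}
The threshold $\kappa^*$ depends neither on $b$ nor on the number or values of the frequencies. The proof also applies when each edge has its own frequencies and its own observable vector $B_k$, provided that $\kappa\|B_k\|^2>\kappa^*$ for all $k$. One only replaces $K\|\alpha\|^2$ by $\kappa\|B\alpha\|^2$.
\end{remark}

\begin{remark}\label{rem: gap}
In \cite{MCJ15} the coupling $B^TM\theta$ is treated as a perturbation. For $b_2=0$ it vanishes, the Jacobian used there becomes block triangular, and stability is then extended to small $b_2$ by continuity. One diagonal block, however, is $M-\kappa BB^T$, which is Hurwitz only under observability. At $b_2=0$ this block has the eigenvalues $\pm\ii\omega_j$, and continuity does not tell in which direction they move. The next section shows that they can move to the right.
\end{remark}

\section{Instability of the original estimator}
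In this section and the next, $\tau=0$ and $p\geq1$.

\subsection{Locating the closed-loop eigenvalues}
Assume that $Z$ is Hurwitz. Then
\begin{equation*}
G(s)\dfb I+(sI+A)^{-1}N
\end{equation*}
has no pole in $\re s\geq0$, and $G(s)\to I$ as $|s|\to\infty$. The estimators enter through $g(s)\dfb b^T(sI-\Lambda)^{-1}b$, that is,
\begin{equation}
g(s)=\frac{b_1^2}{s}+\sum_{j=1}^p\frac{c_j}{2}\Big(\frac1{s-\ii\omega_j}+\frac1{s+\ii\omega_j}\Big), \label{eq: g}
\end{equation}
where $\sum_jc_j=\|b_2\|^2$. By (\ref{eq: g}), $g$ has $2p+1$ simple poles, and away from them $\re g(s)$ has the same sign as $\re s$. A superscript $H$ denotes the conjugate transpose.

\begin{lemma}\label{lem: eig}
A number $s$ with $\re s\geq0$ is an eigenvalue of $L$ if and only if $s$ is not a pole of $g$ and $-\kappa g(s)$ is an eigenvalue of $G(s)$.
\end{lemma}
\begin{IEEEproof}
With $\alpha=e+B^T\theta$, the equation $Ly=sy$ reads
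\begin{equation}
(sI+A)e=-N\alpha,\qquad (sI-M)\theta=-\kappa B\alpha. \label{eq: eig}
\end{equation}
If $\alpha=0$, then $e=0$, and $\theta=0$ by observability. So every eigenvector has $\alpha\neq0$. Suppose that $s$ is a pole of $g$, and take $u\neq0$ with $u^H\Lambda=su^H$. By skew-symmetry $u$ is also a right eigenvector, so $u^Hb\neq0$. Multiplying each block of the second equation by $u^H$ gives $\alpha=0$. Hence $s$ is not an eigenvalue of $L$.

If $s$ is not a pole, (\ref{eq: eig}) determines $e$ and $\theta$ from $\alpha$, and $\alpha=e+B^T\theta$ becomes $G(s)\alpha=-\kappa g(s)\alpha$.
\end{IEEEproof}

\begin{lemma}\label{lem: unst}
Let $s_0\in\ii\R$, and let $\lambda_0$ be an eigenvalue of $G(s_0)$ with $\re\lambda_0<0$. Let $\Delta$ be a closed disc centered at $\lambda_0$ that lies in the open left half-plane and contains no other eigenvalue of $G(s_0)$. Then there is $\delta>0$, depending only on $G$, $s_0$ and $\Delta$, with the following property. If, for some $r\in(0,\delta]$,
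\begin{enumerate}
\item[(a)] $-\kappa g$ takes no value in $\Delta$ on the circle $|s-s_0|=r$, and
\item[(b)] $\kappa g+\lambda_0$ has a zero inside this circle,
\end{enumerate}
then $L$ has an eigenvalue with positive real part.
\end{lemma}
\begin{IEEEproof}
Put $D(s,\lambda)=\det(G(s)-\lambda I)$. By continuity there are $a,\delta>0$ such that
\begin{equation*}
|D(s,\lambda_0)|<a<|D(s,\lambda)|\quad\text{for } |s-s_0|\leq\delta,\ \lambda\in\partial\Delta .
\end{equation*}
The set $U=\{s: |s-s_0|\leq r,\ -\kappa g(s)\in\Delta\}$ is compact. It lies in $\re s>0$, because $\re g>0$ on it. The rational function $\phi(s)=D(s,-\kappa g(s))$ is not constant, since it has a pole at $0$. By (b), the minimum of $|\phi|$ on $U$ is less than $a$. At a minimizer, $-\kappa g$ is therefore interior to $\Delta$, and by (a) the minimizer is interior to $U$. By the minimum modulus principle $\phi$ vanishes there, and Lemma \ref{lem: eig} applies.
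\end{IEEEproof}

\subsection{A four-agent formation in $\R^2$}
For $\ell>0$ consider the desired positions
\begin{equation}
\begin{aligned}
x_1^*&=(0,0), & x_2^*&=(\ell,0),\\
x_3^*&=(-4\ell,3\ell), & x_4^*&=(-4\ell,-3\ell),
\end{aligned} \label{eq: dart}
\end{equation}
with the edges $(1,2)$, $(1,3)$, $(2,3)$, $(1,4)$, $(2,4)$, in this order. This is a triangle followed by one Henneberg insertion, with the estimating agents chosen as prescribed in \cite[Proposition 6.3]{MCJ15}.

\begin{theorem}\label{thm: counter}
The formation (\ref{eq: dart}) is infinitesimally minimally rigid and its matrix $Z$ is Hurwitz. There is an absolute constant $C_0$ such that, if $\tau=0$, $p\geq1$ and $\ell^2\geq C_0\omega_p$, then $L$ has an eigenvalue with positive real part for every $\kappa>0$ and every observable $b$. In that case $\Q$ is not locally exponentially attractive for any $\kappa$ and $b$. Hence Claim \ref{cl: original} is false for every $p\geq1$ and every set of frequencies.
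\end{theorem}
\begin{IEEEproof}
The matrices $A$ and $N$ are proportional to $\ell^2$. Dividing $L$ by $\ell^2$ thus replaces $(\ell,\omega_j,\kappa)$ by $(1,\omega_j/\ell^2,\kappa/\ell^2)$, and we may take $\ell=1$. The vectors $z_k$ are then $(-1,0)$, $(4,-3)$, $(5,-3)$, $(4,3)$, $(5,3)$, and
\begin{equation*}
-Z=RS_2^T=\begin{bmatrix}
1&0&0&0&0\\
0&25&29&0&0\\
5&29&34&0&0\\
0&0&0&25&29\\
5&0&0&29&34
\end{bmatrix}.
\end{equation*}
This matrix is block triangular. Its diagonal blocks are positive definite, since $25\cdot34-29^2=9$. So $Z$ is Hurwitz and $\operatorname{rank}R=5=2n-3$.

For $v=(6,1,-1,1,-1)^T$ we find, agent by agent,
\begin{align*}
S_1^Tv&=\big((2,0),\,(-10,0),\,(0,0),\,(0,0)\big),\\
S_2^Tv&=\big((0,0),\,(6,0),\,(1,0),\,(1,0)\big).
\end{align*}
Thus $(S_1+2S_2)^Tv$ is the translation by $(2,0)$, which $R$ annihilates. Hence $(N+2A)v=0$, that is,
\begin{equation}
G(0)v=-v. \label{eq: minus}
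\end{equation}

Take $\delta$ from Lemma \ref{lem: unst} with $s_0=0$, $\lambda_0=-1$ and a disc $\Delta$ of radius at most $1/2$. Put $C_0=18/\delta$, so that $\omega_p\leq\delta/18$. On any circle $|s|=r\geq2\omega_p$,
\begin{equation*}
\Big|\kappa g(s)-\frac Ks\Big|=\frac{\kappa}{r}\Big|\sum_{j=1}^p\frac{c_j\omega_j^2}{s^2+\omega_j^2}\Big|\leq\frac{K}{3r}.
\end{equation*}
If $K\leq\delta/3$, choose $r=\delta$. Then $|\kappa g|\leq4/9$ on the circle, and $\kappa g-1$ has winding number $0$ along it. If $K>\delta/3$, choose $r=\delta/9$, so that $K/r>3$. Then $|\kappa g|>2$ and $|\kappa g-1-K/s|<|K/s|$ on the circle, and the winding number is $-1$.

In both cases (a) holds, and all $2p+1$ poles of $g$ lie inside the circle. By the argument principle, $\kappa g-1$ has at least $2p\geq2$ zeros there, which gives (b). Lemmas \ref{lem: unst} and \ref{lem: lin} finish the proof.
\end{IEEEproof}

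\begin{remark}
Identity (\ref{eq: minus}) explains the failure. If the estimation error $\mu-\hat\mu$ is held at $v$, the linearized formation settles at $e=-2v$, and the residual is $\alpha=-v$. For slowly varying errors in this direction, the estimators are driven with the wrong sign.
\end{remark}

\section{Admissible frequencies for the original estimator}
We now identify the hypothesis that Claim \ref{cl: original} lacks. The substitution $(b,\kappa)\mapsto(hb,\kappa/h^2)$, $h>0$, changes neither $K$ nor $\kappa g$, so by Lemma \ref{lem: eig} it does not affect stability. The claim therefore has two readings. If $b_1$ is fixed, $\|b_2\|<b^*$ is a bound on the ratio $\|b_2\|/|b_1|$. If $b_1$ is free, it is no restriction at all. Parts (i) and (ii) below treat these two readings in turn.

For real $\nu$, let $\sigma(\nu)$ be the smallest real part of an eigenvalue of $G(\ii\nu)$. This function is continuous and even.

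\begin{theorem}\label{thm: freq}
Let $\tau=0$ and $p\geq1$, and let $Z$ be Hurwitz.
\begin{enumerate}
\item[(i)] If $\sigma(\omega_j)>0$ for all $j$, there are $\kappa^*,b^*>0$ such that $\Q$ is locally exponentially attractive whenever $K>\kappa^*$ and $\|b_2\|<b^*|b_1|$.
\item[(ii)] If $\sigma>0$ on $[0,\omega_p]$, there is $\kappa^*>0$ such that $\Q$ is locally exponentially attractive whenever $K>\kappa^*$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\Sigma$ be the set of $s$ with $\re s\geq0$ at which $G(s)$ has an eigenvalue with nonpositive real part. It is independent of $\kappa$ and $b$, and it is compact because $G(\infty)=I$. Choose $\rho,\gamma>0$ with $|s|\leq\rho$ and $\|G(s)\|\leq\gamma$ on $\Sigma$. Suppose that $L$ has an eigenvalue $s$ with $\re s\geq0$. Since $\re g(s)\geq0$, Lemma \ref{lem: eig} gives
\begin{equation*}
s\in\Sigma,\qquad \kappa|g(s)|\leq\gamma .
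\end{equation*}
By Lemma \ref{lem: lin}, it is enough to deduce an upper bound on $K$.

(i) There is $\delta>0$ such that all points of $\Sigma$ are at distance at least $\delta$ from each $\pm\ii\omega_j$. Put $(b^*)^2=\min\{1,\delta/(2\rho)\}$. By (\ref{eq: g}),
\begin{equation*}
|g(s)|\geq\frac{b_1^2}{\rho}-\frac{\|b_2\|^2}{\delta}\geq\frac{b_1^2}{2\rho}\geq\frac{\|b\|^2}{4\rho},
\end{equation*}
and so $K\leq4\rho\gamma$.

(ii) There is $\delta>0$ such that all points of $\Sigma$ are at distance at least $\delta$ from the segment $[-\ii\omega_p,\ii\omega_p]$. For $u=(sI-\Lambda)^{-1}b$, the number $u^H\Lambda u/\|u\|^2$ lies on this segment. Hence
\begin{equation*}
|g(s)|=|u^H(sI-\Lambda)u|\geq\delta\|u\|^2\geq\frac{\delta\|b\|^2}{(\rho+\omega_p)^2},
\end{equation*}
and so $K\leq\gamma(\rho+\omega_p)^2/\delta$.
\end{IEEEproof}

\begin{remark}
If $\omega_1>\|A\|+\|N\|$, then $\|G(\ii\omega_j)-I\|<1$ for all $j$, and the hypothesis of (i) holds automatically. For such frequencies, Claim \ref{cl: original} with $b_1$ fixed is true.
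\end{remark}

Neither hypothesis can be weakened beyond allowing $\sigma=0$, a borderline case that we do not decide.

\begin{proposition}\label{pro: sharp}
Let $\tau=0$ and $p\geq1$, and let $Z$ be Hurwitz.
\begin{enumerate}
\item[(i)] If $\sigma(\omega_j)<0$ for some $j$, there is $b^*>0$ such that $L$ has an eigenvalue with positive real part for all $\kappa>0$ and all observable $b$ with $\|b_2\|<b^*|b_1|$.
\item[(ii)] If $\sigma(\nu)<0$ for some $\nu\in[0,\omega_p]$, there is an observable $b$ such that $L$ has an eigenvalue with positive real part for all large $\kappa$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Take $s_0=\ii\omega_j$, and $\lambda_0$, $\Delta$, $\delta$ as in Lemma \ref{lem: unst}. The sector $\mathcal C=\{-t\lambda: t>0,\ \lambda\in\Delta\}$ has some distance $2\beta>0$ from the nonzero imaginary number $1/s_0$. Choose $r\leq\delta$ so that $|1/s-1/s_0|\leq\beta$ for $|s-s_0|\leq r$, and so that the other poles of $g$ are at distance at least $2r$ from $s_0$. Put $b^*=\sqrt{r\beta}$. On the circle $|s-s_0|=r$, (\ref{eq: g}) gives
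\begin{equation*}
\Big|\frac{g(s)}{b_1^2}-\frac1{s_0}\Big|\leq\beta+\frac{\|b_2\|^2}{rb_1^2}<2\beta .
\end{equation*}
For every $\kappa>0$, the function $\kappa g$ therefore maps the circle into a disc disjoint from $\mathcal C$. So (a) holds, and $\kappa g+\lambda_0$ has winding number $0$. This function has one pole inside the circle, hence also a zero, which is (b).

(ii) By continuity we may assume that $0<\nu<\omega_p$ and $\nu\neq\omega_j$ for all $j$. In
\begin{equation*}
\ii\nu\,g(\ii\nu)=b_1^2+\sum_{j=1}^p\frac{c_j\nu^2}{\nu^2-\omega_j^2}
\end{equation*}
the coefficient of $c_p$ is negative. We can thus choose positive $c_1,\dots,c_p$ and $b_1^2$ with $g(\ii\nu)=0$. Take $s_0=\ii\nu$, and $\lambda_0$, $\Delta$, $\delta$ as in Lemma \ref{lem: unst}. Choose $r\leq\delta$ so that $g$ has no pole and no other zero in $|s-s_0|\leq r$. For large $\kappa$ we have $|\kappa g|>\max_{\lambda\in\Delta}|\lambda|$ on the circle. This gives (a), and Rouch\'e's theorem gives (b).
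\end{IEEEproof}

\section{Conclusions}
For the estimators of \cite{MCJ15}, a Hurwitz matrix $Z$ and a large gain guarantee local rejection of constant inconsistencies, but not of sinusoidal ones. The sinusoidal case needs a further condition on the eigenvalues of $G$, and this condition can fail for four agents in the plane. Replacing the input vector $b$ by $b-\tau\Lambda b$ removes the need for it. With this change, which keeps the controller distributed, a single Lyapunov function gives local exponential convergence for all frequencies whenever $Z$ is Hurwitz and the gain exceeds an explicit threshold.

\end{document}
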